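\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\ournet}{\text{SwiftSnare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{{\ournet}: Optimal-Rate Repair Layers for Neural Networks with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repair layer moves the prediction of a neural network toward the feasible set, and its cost grows with the number of linear systems it solves.
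For convex constraints, Chu, Boukas, and Udell bound the squared violation of their SnareNet layer by $O(1/k)$ after $k$ solves, under a condition on the damping.
We determine the exact damping threshold for this guarantee and show that no damping schedule improves its order.
We then propose SwiftSnare, a layer built from the same kind of linear solve, and prove the rate $O(1/k^4)$.
It needs no tuning, no constraint qualification, and no bound on the sublevel set or the Jacobian.
For $m$ constraints with an $L$-Lipschitz Jacobian and a prediction at distance $R$ from feasibility, it reaches violation $\eps$ within $\sqrt{8LR^2/\eps}+\widetilde O(m)$ solves.
The leading term matches the lower bound on constraint evaluations up to an absolute constant.
Earlier methods with this many evaluations pay for a convex subproblem at each one.
\end{abstract}

\section{Introduction}

Neural networks now stand in for numerical solvers in power dispatch, motion planning, and other tasks where decisions must be made quickly.
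Such a decision is usable only if it respects the constraints of the task.
A common remedy is to end the network with a \emph{repair layer}, an unrolled iteration that reduces the constraint violation of the prediction \cite{dc3,snarenet,hardnetpp,skm}.
Every iteration is executed at inference and stored for backpropagation, so the convergence rate of the layer governs both latency and memory.

SnareNet \cite{snarenet} repairs a prediction by Levenberg--Marquardt (LM) steps, each of which takes one Jacobian and one linear solve.
Its main theorem bounds the squared violation of smooth convex constraints by $O(1/k)$, so violation $\eps$ may take order $\eps^{-2}$ steps.
Accelerated methods from convex optimization need only order $\eps^{-1/2}$ Jacobians \cite{nesterov2018,apmm,yudin}, but each of their steps is itself a convex program.
It is natural to ask whether the accelerated rate is available at the price of an LM step.

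In this paper, we show that it is, in an amortized sense. We make three contributions:
\begin{itemize}
\item \textbf{Exact damping threshold for SnareNet:} We identify the smallest damping that guarantees convergence of the unmodified layer. It is less than half of the value used in the proof of \cite{snarenet}, and we also improve the constant in the rate. Below the threshold, the layer can cycle on two convex quadratic constraints and one linear constraint (Theorem~\ref{thm:threshold}).

\item \textbf{Optimal rate from linear solves alone:} Our layer {\ournet} improves the rate from $O(1/k)$ to $O(1/k^4)$ under weaker hypotheses, while $k$ iterations use only $k+\widetilde O(m)$ linear solves (Theorem~\ref{thm:main}). This removes the factor $\sqrt m$ and the logarithm that an interior-point subproblem solver puts on the leading term.

\item \textbf{Self-tuned damping and stability:} The tolerance is the only parameter of {\ournet}. The repair never increases the distance to a feasible target by more than a factor $\sqrt2$.
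\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the repair problem together with the related literature.
Section~\ref{sec:limits} determines what the SnareNet update can and cannot guarantee.
Section~\ref{sec:design} describes {\ournet} and states its guarantees, and Section~\ref{sec:conclusion} lists open questions.
The proofs are in Appendix~\ref{app:proofs}.

\section{Repair Layers for Convex Constraints}\label{sec:setting}

Fix the input of the network and let $y^0\in\R^n$ be its prediction. The feasible set is
\[
\cC:=\{y\in\R^n\mid h(y)\le0,\ \ell_A\le Ay\le u_A\}.
\]
Throughout, we assume that $\cC$ is non-empty, that the components of $h$ are convex and differentiable, and that the Jacobian $J_h$ is $L$-Lipschitz.
Norms are Euclidean for vectors and spectral for matrices.
We stack the constraints in two ways:
\[
g(y):=(h(y),\,Ay),\qquad c(y):=(h(y),\,Ay-u_A,\,\ell_A-Ay)\in\R^m .
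\]
Let $\mathcal P$ be the projection onto the box of admissible values of $g$, and put $r(y):=g(y)-\mathcal P(g(y))$.
We measure progress by
\[
\rho(y):=\|r(y)\|=\|\relu(c(y))\|,\qquad F(y):=\tfrac12\rho(y)^2 .
\]
Given a tolerance $\eps>0$, the task is to find $y$ with $\rho(y)\le\eps$. Our bounds use
\begin{equation}\label{eq:params}
R:=\dist(y^0,\cC),\qquad N:=\sqrt{\frac{LR^2}{\eps}},\qquad
\kappa:=2m+\frac{\|c(y^0)\|+\|J_c(y^0)\|R+LR^2}{\eps}.
\end{equation}
The number $\kappa$ appears only inside logarithms, which $\widetilde O$ hides.

\subsection{Layers Built from Linear Solves}

SnareNet iterates
\begin{equation}\label{eq:snare}
y^{k+1}=y^k-\big(J_g(y^k)^\top J_g(y^k)+\lambda I\big)^{-1}J_g(y^k)^\top r(y^k).
\end{equation}
Its analysis assumes finite constants $D$ and $\sigma$ with
\begin{equation}\label{eq:Dsigma}
\dist(y,\cC)\le D\quad\text{and}\quad\|J_h(y)\|^2+\|A\|^2\le\sigma^2\qquad\text{whenever }F(y)\le F(y^0).
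\end{equation}
For twice differentiable $h$, and under a condition on $\lambda$ that we discuss in Section~\ref{sec:limits}, Theorem~4.2 of \cite{snarenet} states
\begin{equation}\label{eq:source}
F(y^k)\le\frac{F(y^0)}{1+\frac{F(y^0)}{2D^2(\sigma^2+\lambda)}k}.
\end{equation}
HardNet++ \cite{hardnetpp} uses the same update and has a linear rate under a Polyak--\L{}ojasiewicz inequality.
Convex-SKM-Net \cite{skm} uses halfspace corrections instead and has a linear rate under Slater's condition.
Both rates depend on regularity constants that convexity does not provide. We make no such assumption.

\subsection{Accelerated Methods}

\paragraph{Few Linearizations.}
It is known that $O(N)$ linearizations suffice if each is followed by a convex subproblem \cite[Section~2.3]{nesterov2018}.
The closest method to ours is the accelerated Polyak minorant method of Deng, Lan, and Lin \cite{apmm}, which is parameter-free and projects onto the linearized constraints at every iteration.
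Yudin and Gasnikov \cite{yudin} obtain $\rho(y^k)\le2LR^2/(k+1)^2$ with an accelerated Gauss--Newton method, whose step for inequalities is a nonsmooth convex program.

\paragraph{The Price of the Subproblems.}
A standard interior-point method solves each such subproblem with $\widetilde O(\sqrt m)$ linear solves \cite{nn1994}, for a total of $\widetilde O(\sqrt m\,N)$.
Lezane, Langer, and Koolen \cite{lezane} analyze a combination of this kind for a related problem class.
The sliding method of Zhang and Lan \cite{acgd} avoids linear systems but uses order $1/\eps$ Jacobian--vector products.
The interior-point method of Hamad and Hinder \cite{hamad} for convex programs takes $O(\eps^{-2/3})$ regularized Newton steps.
Polylogarithmic dependence on $1/\eps$ is possible given a self-concordant barrier and its Hessian \cite{nn1994}, but we have access only to $h$ and $J_h$.
Table~\ref{tab:compare} collects the directly comparable bounds.

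\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Linearizations & Linear solves\\
\midrule
SnareNet \cite{snarenet} & $O(D^2(\sigma^2+\lambda)/\eps^2)$ & $O(D^2(\sigma^2+\lambda)/\eps^2)$\\
\cite{apmm,yudin} with an interior-point solver & $O(N)$ & $\widetilde O(\sqrt m\,N)$\\
{\ournet} & $\sqrt8\,N+O(\log\kappa)$ & $\sqrt8\,N+\widetilde O\big(\sqrt{m\min\{m,N\}}\big)$\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\rho(y)\le\eps$ when $N\ge1$.}
\label{tab:compare}
\end{table}

\paragraph{Key Challenges.}
The subproblems do not share a feasible set, because every linearization defines a new polyhedron.
These polyhedra may be badly conditioned and may have empty interior.
We therefore need a measure of progress that survives relinearization and pays for any subproblem that one linear solve does not settle.

\section{The Limits of the Box-Projected Update}\label{sec:limits}

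\subsection{Exact Damping Threshold}

\begin{theorem}[Exact Threshold for Convex Constraints]\label{thm:threshold}
Let $\lambda_\ast:=L\sqrt{F(y^0)/2}$ and let $y^k$ follow \eqref{eq:snare}.
\begin{enumerate}
\item[(a)] Suppose \eqref{eq:Dsigma} holds and $y^0\notin\cC$. If $\lambda>\lambda_\ast$, then with $\gamma:=\min\{1,\,2-2\lambda_\ast/\lambda\}$,
\[
F(y^k)\le\frac{F(y^0)}{1+\frac{2\gamma F(y^0)}{D^2(\sigma^2+\lambda)}k}.
\]
If $\lambda=\lambda_\ast>0$, then still $F(y^k)=O(1/k)$.
\item[(b)] For all positive values of $L$ and $F(y^0)$ and every $\lambda\in(0,\lambda_\ast)$, there is an instance in $\R^2$ on which the iterates alternate between two infeasible points. The instance has convex quadratic $h$, a strictly feasible point, and finite $D$ and $\sigma$.
\end{enumerate}
\end{theorem}

Write $\rho_0:=\rho(y^0)$. The proof in \cite{snarenet} invokes $\lambda^2-L\rho_0\lambda-L^2\rho_0^2/32\ge0$, which forces $\lambda>2\lambda_\ast$.
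In that range $\gamma=1$, and the coefficient of $k$ in part~(a) is four times the one in \eqref{eq:source}.
The statement in \cite{snarenet} prints a different inequality, $\lambda^2-L\rho_0\lambda+L^2F(y^0)^2/16\ge0$.
This appears to be a misprint: it admits every small $\lambda$, so part~(b) shows that it does not ensure convergence.
Part~(a) uses Nesterov's upper model for the unsquared residual \cite{nesterov2007}; see \cite{marumo,yudin} for related analyses of damping proportional to the residual.

\subsection{The Challenge of Satisfied Constraints}

A better choice of damping cannot change the order of the bound.

\begin{example}\label{ex:slow}
Fix $\sigma,D>0$ and $k\ge1$, and let $a^2=\sigma^2/(4k)$ and $a'=\sqrt{\sigma^2-a^2}$.
Impose $ay=0$ and $|a'y|\le a'D$ on $y\in\R$, and start from $y^0=D$.
The sublevel set is $[-D,D]$, so \eqref{eq:Dsigma} holds.
For any dampings $\lambda_j\ge0$, the update \eqref{eq:snare} reads $y^{j+1}=\big(1-\frac{a^2}{\sigma^2+\lambda_j}\big)y^j$. Hence
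\[
F(y^k)\ge\frac{a^2D^2}{2}\Big(1-\frac1{4k}\Big)^{2k}\ge\frac{\sigma^2D^2}{16k}.
\]
\end{example}

The second constraint in Example~\ref{ex:slow} is never violated, yet it shortens every step.
This suggests weighting each constraint according to the slack it has left.

\section{{\ournet}: Design and Analysis}\label{sec:design}

\subsection{Repair Layer: Slack-Weighted Update}

Algorithm~\ref{alg:layer} keeps a search point $v^k$ and outputs a weighted average $y^k$ of the search points, with total weight $\tau_k$.
It also keeps a \emph{slack} $s^k>0$, which records how much linearized violation each constraint can still absorb.
Given a linearization $\hat c_k$ of $c$ and a weight $\alpha$, the ideal next search point is
\begin{equation}\label{eq:barrier}
\argmin_v\ \frac{\lambda_k}{2}\|v-v^k\|^2-\sum_{i=1}^m\log\big(s^k_i-\alpha\,\hat c_{k,i}(v)\big).
\end{equation}
The domain of \eqref{eq:barrier} is an open set containing $\cC$, so equality constraints need no special treatment.
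The layer first tries the full weight $\bar\alpha_k$ and a single linear solve, which gives the LM step
\begin{equation}\label{eq:lm}
\argmin_v\ \big\|\bar\alpha_kS_k^{-1}\big(\hat c_k(v)-z^k\big)\big\|^2+\lambda_k\|v-v^k\|^2,
\qquad S_k:=\diag(s^k),\quad z^k:=-s^k/\bar\alpha_k.
\end{equation}
In contrast to \eqref{eq:snare}, the rows are weighted by inverse slack and the target $z^k$ is strictly negative.
The damping is set by a scalar $V_k$, which accumulates a certified decrease in the squared distance to $\cC$.

\begin{algorithm}[h]
\caption{Repair layer in {\ournet}}\label{alg:layer}
\begin{algorithmic}[1]
\STATE \textbf{input} $y^0$ and $\eps$; \textbf{return} $y^0$ if $\rho(y^0)\le\eps$
\STATE \textbf{set} $\eta_k=\eps/\big(\sqrt m\,(k+1)(k+2)\big)$ for $k\ge0$
\STATE \textbf{init} $v^0=y^0$, \ $\tau_0=0$, \ $s^0=\eta_0\one$, \ $V_0=2F(y^0)^2/\|\nabla F(y^0)\|^2$
\FOR{$k=0,1,2,\dots$}
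\STATE $\bar\alpha_k=\frac12\big(1+\sqrt{1+4\tau_k}\big)$, \quad $\bar y^k=(\tau_ky^k+\bar\alpha_kv^k)/(\tau_k+\bar\alpha_k)$, \quad $\lambda_k=100m/V_k$
\STATE $J_k=J_c(\bar y^k)$, \quad $\hat c_k(\cdot)=c(\bar y^k)+J_k(\cdot-\bar y^k)$
\STATE $(\alpha_k,w^k)=\textsc{Step}(B,b,\bar\alpha_k)$ with $B=\lambda_k^{-1/2}S_k^{-1}J_k$ and $b=S_k^{-1}\hat c_k(v^k)$
\STATE $\mu^k=\alpha_k\lambda_k^{-1}S_k^{-1}w^k$, \quad $\delta^k=-J_k^\top\mu^k$, \quad $v^{k+1}=v^k+\delta^k$
\STATE $s^{k+1}=s^k-\alpha_k\hat c_k(v^{k+1})+\eta_{k+1}\one$
\STATE $V_{k+1}=V_k+\frac14\|\delta^k\|^2+\langle\mu^k,\hat c_k(v^{k+1})\rangle$
\STATE $\tau_{k+1}=\tau_k+\alpha_k$, \quad $y^{k+1}=(\tau_ky^k+\alpha_kv^{k+1})/\tau_{k+1}$
\STATE \textbf{return} $y^{k+1}$ if $\rho(y^{k+1})\le\eps$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Step Selection: Bisection on the Weight}

The subroutine \textsc{Step} solves the dual of \eqref{eq:barrier} approximately. For $\alpha>0$ and $w>0$, define
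\[
p(\alpha,w):=\one-\alpha b+\alpha^2BB^\top w,\qquad
G(\alpha,w):=\tfrac12\|\alpha B^\top w\|^2+\sum_{i=1}^m\varphi(w_i),
\]
where $\varphi(x):=x-1-\log x$.
The vector $p$ lists the factors by which the step multiplies the slacks, and optimality in \eqref{eq:barrier} means $w_ip_i=1$ for all $i$.
We call $G$ the \emph{gain} of the step.
Algorithm~\ref{alg:step} attempts one Newton step at the target weight. If that step is too long, it first advances to an intermediate weight.
Its first attempt gives $w=(I+\bar\alpha^2BB^\top)^{-1}(\one+\bar\alpha b)$, which corresponds to \eqref{eq:lm}.

\begin{algorithm}[h]
\caption{$\textsc{Step}(B,b,\bar\alpha)$; all calls of \textsc{Advance} share the vector $w$}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{init} $w=\one$ and $\underline\alpha=\frac1{100}\big(1+\|b\|+\|BB^\top\one\|\big)^{-1}$
\STATE \textbf{call} $\textsc{Advance}(\underline\alpha,\bar\alpha)$
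\medskip
\STATE \textbf{procedure} $\textsc{Advance}(\alpha',\alpha)$:
\STATE \textbf{solve} $(I+\alpha^2WBB^\top W)\,\xi=\one-Wp(\alpha,w)$, where $W=\diag(w)$
\IF{$\|\xi\|\le1/10$}
\STATE $w\gets w+W\xi$
\STATE if $\alpha=\bar\alpha$ or $G(\alpha,w)\ge m$, \textbf{exit} \textsc{Step} with output $(\alpha,w)$
\ELSE
\STATE \textbf{call} $\textsc{Advance}(\alpha',\sqrt{\alpha'\alpha})$, then $\textsc{Advance}(\sqrt{\alpha'\alpha},\alpha)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis through the Lens of a Potential Function}

The analysis follows the potential
\[
\Psi_k:=100m\log V_k+\sum_{i=1}^m\log s_i^k .
\]
An iteration with gain $G$ raises $\Psi_k$ by at least $\min\{G,m\}/8$, whatever the new linearization is (Lemma~\ref{lem:potential}).
The same iteration uses only $1+\widetilde O(\sqrt{\min\{G,m\}})$ linear solves (Proposition~\ref{prop:step}).
Since $\Psi_k$ can rise by only $\widetilde O(m)$ in total, expensive iterations are rare.

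\begin{theorem}[Optimal Rate for Convex Constraints]\label{thm:main}
Suppose $\cC$ is non-empty, $h$ is convex with an $L$-Lipschitz Jacobian, and $\rho(y^0)>\eps$.
Then {\ournet} is well defined, and the following hold with $R,N,\kappa$ from \eqref{eq:params} and an absolute constant $C$.
\begin{enumerate}
\item[(a)] With the stopping test disabled, the first $k\ge1$ iterations use at most $k+Cm\log^{3/2}(\kappa k)$ linear solves, and
\[
F(y^k)\le\frac{8\,(\eps+2LR^2)^2}{\big(k-C\log(\kappa k)\big)^4}\qquad\text{whenever }k>C\log(\kappa k).
\]
\item[(b)] The layer returns a point with $\rho(y)\le\eps$ after at most $\sqrt8\,N+C\log\kappa$ iterations. The total number of linear solves is at most
\[
\sqrt8\,N+C\log\kappa\cdot\sqrt{m\,\min\{N+\log\kappa,\ m\log\kappa\}}.
\]
\item[(c)] For all $k$ and all $y^\ast\in\cC$, we have $\|y^k-y^\ast\|\le\sqrt2\,\|y^0-y^\ast\|$.
\end{enumerate}
\end{theorem}

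Compared with \eqref{eq:source}, the exponent improves from $1$ to $4$ and the distance $R$ replaces the possibly infinite $D$.
The bound $\sigma$, the condition on $\lambda$, and second derivatives are no longer needed.
The classical lower bound for smooth minimization \cite[Section~2.1]{nesterov2018} shows that the exponent is optimal.
We record it for feasibility problems, where the method knows that the optimal violation is zero.

\begin{proposition}[Classical Lower Bound]\label{prop:lower}
Let $L,R>0$ and $n\ge2k+2$. For every deterministic method that evaluates $(h,J_h)$ at $k$ points, there is a single convex quadratic constraint with $L$-Lipschitz gradient and $\dist(0,\cC)=R$ on which its output satisfies $\rho(y)\ge LR^2/(8(k+1)^2)$.
\end{proposition}

Like the method of \cite{apmm}, {\ournet} adapts to weaker smoothness without any change.

\begin{corollary}[H\"older Continuous Jacobians]\label{cor:holder}
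Suppose instead that $\|J_h(y)-J_h(y')\|\le L\|y-y'\|^\nu$ for some $\nu\in[0,1]$. Replace $LR^2$ by $LR^{1+\nu}$ in $\kappa$, and set $N:=(LR^{1+\nu}/\eps)^{2/(1+3\nu)}$. Then parts (b) and (c) of Theorem~\ref{thm:main} hold with an absolute constant in place of $\sqrt8$.
\end{corollary}

Several ingredients are borrowed.
The averaging scheme is Nesterov's, used as in \cite{apmm}, and taking a fraction of the planned weight follows Carmon et al.\ \cite{carmon}.
The slack plays the role of a virtual queue \cite{yuneely}, and $V_k$ that of the wealth in coin betting \cite{orabona}.
The form of $\Psi_k$ is inspired by Karmarkar \cite{karmarkar}, and counting Newton steps by the length of a path is standard for interior-point methods \cite{nesterovtodd}.
What is new, to our knowledge, is that one quantity $G$ both bounds the cost of a subproblem and is paid for by a potential shared across linearizations.

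\subsection{Computational Remarks}

Each solve involves an $m\times m$ positive definite matrix and costs $O(nm^2+m^3)$, the same order as a SnareNet step.
The product $BB^\top$ is formed once per iteration, and the stopping test takes one more evaluation of $c$.
The layer can be unrolled and differentiated with the outcomes of its tests held fixed.

Our guarantees are worst-case bounds in exact arithmetic. We have not optimized the constants or run experiments, and we make no claim about objective quality after training.
The lower-order term depends on $m$, so the dimension-free bound of Theorem~\ref{thm:threshold} can be smaller at low accuracy.
When $N=O(1)$, as for linear constraints, our bound gives no gain over an interior-point method.

\section{Conclusion}\label{sec:conclusion}

For convex constraints, the SnareNet update is guaranteed to converge exactly when its damping is at least $L\sqrt{F(y^0)/2}$, and no schedule improves its worst-case order $1/k$.
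{\ournet} attains the optimal order $1/k^4$ with asymptotically one linear solve per iteration.
We leave open whether its lower-order term can be reduced and how the layer behaves in end-to-end training.

\appendix
\section{Convergence Analysis}\label{app:proofs}

Section~\ref{app:basic} collects elementary inequalities, and Section~\ref{app:threshold} treats SnareNet.
Sections~\ref{app:step} and~\ref{app:layer} analyze the inner and outer loops of {\ournet}, and the remaining sections prove the results of Section~\ref{sec:design}.
Inequalities, products, quotients, and logarithms of vectors are componentwise.
From Section~\ref{app:step} on, $O(\cdot)$ hides only absolute constants.

\subsection{Analytical Properties of $F$ and $\varphi$}\label{app:basic}

Convexity and the Lipschitz continuity of the Jacobian give
\begin{equation}\label{eq:taylor}
c(y')-c(y)-J_c(y)(y'-y)\ge0,\qquad \|c(y')-c(y)-J_c(y)(y'-y)\|\le\tfrac L2\|y'-y\|^2 .
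\end{equation}
The norm bound also holds for $g$. We have $\nabla F=J_g^\top r=J_c^\top\relu(c)$, so every $y^\ast\in\cC$ satisfies
\begin{equation}\label{eq:star}
\langle\nabla F(y),y-y^\ast\rangle\ge\langle\relu(c(y)),c(y)-c(y^\ast)\rangle\ge\rho(y)^2 .
\end{equation}
For $\varphi$ we use
\begin{equation}\label{eq:phi}
\varphi(x)\ge(\sqrt x-1)^2,\qquad |x-1|\le\varphi(x)+2\sqrt{\varphi(x)},\qquad \varphi(x)\le(x-1)^2\ \text{ if }x\ge\tfrac12 .
\end{equation}
The first bound follows from $\log x\le2(\sqrt x-1)$, and the second from the first and $x-1=(\sqrt x-1)^2+2(\sqrt x-1)$.
For the third, $(x-1)^2-\varphi(x)$ vanishes at $1$ and has derivative $(x-1)(2-1/x)$.
We write $\Phi(w):=\sum_i\varphi(w_i)$. The second bound gives
\begin{equation}\label{eq:Phi}
\|w-\one\|\le\Phi(w)+2\sqrt{\Phi(w)},\qquad \|w-\one\|_1\le\Phi(w)+2\sqrt{m\Phi(w)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

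\begin{proof}
\textbf{Convergence.}
Let $0<\rho:=\rho(y)\le\rho_0$, $J:=J_g(y)$, $H:=J^\top J+\lambda I$, and $d:=-H^{-1}\nabla F(y)$.
Since $\langle r(y),Jd\rangle=-\|d\|_H^2$, we have
\[
\|r(y)+Jd\|^2=\rho^2-\|Jd\|^2-2\lambda\|d\|^2 .
\]
Now $\rho(y+d)\le\|g(y+d)-\mathcal P(g(y))\|\le\|r(y)+Jd\|+\frac L2\|d\|^2$.
Together with $\sqrt{\rho^2-x}\le\rho-x/(2\rho)$, this yields
\begin{equation}\label{eq:descent}
\rho(y+d)\le\rho-\frac{\|Jd\|^2+(2\lambda-L\rho)\|d\|^2}{2\rho}.
\end{equation}
Suppose $\lambda>\lambda_\ast=L\rho_0/2$. Then $2\lambda-L\rho\ge\gamma\lambda$, so the numerator in \eqref{eq:descent} is at least $\gamma\|d\|_H^2$.
Put $\Delta:=D^2(\sigma^2+\lambda)$.
Applying \eqref{eq:star} to the projection of $y$ onto $\cC$ gives $\rho^2\le\|\nabla F(y)\|_{H^{-1}}\sqrt\Delta=\|d\|_H\sqrt\Delta$. Therefore
\[
\rho(y+d)\le\rho\Big(1-\frac{\gamma\rho^2}{2\Delta}\Big).
\]
By induction the iterates stay in the sublevel set, and a feasible iterate never moves.
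Before feasibility, $(1-x)^{-2}\ge1+2x$ on $[0,1)$ shows that $\rho^{-2}$ increases by at least $\gamma/\Delta$ per step. Summing gives the stated bound.

Suppose $\lambda=\lambda_\ast>0$. At $y^0$ we have $d\ne0$ by \eqref{eq:star}, and hence $Jd\ne0$ because $\langle r(y^0),Jd\rangle=-\|d\|_H^2$.
Thus \eqref{eq:descent} gives $\rho(y^1)<\rho_0$. Either $y^1$ is feasible or the previous case applies from $y^1$.

\textbf{A cycle below the threshold.}
Let $0<\lambda<L\rho_0/2$. Choose $a\in(2\lambda/\rho_0,L)$ and set
\[
a':=\sqrt{L^2-a^2},\qquad t:=\sqrt{\frac{a\rho_0-2\lambda}{2L^2}},\qquad \beta:=\frac{\rho_0-2at^2}{2a't^2}.
\]
Then $\beta>0$, since $2at^2<\rho_0a^2/L^2$. Consider the constraints
\[
h_1(y):=\tfrac a2(y_1^2-t^2)+y_2+\rho_0\le0,\qquad
h_2(y):=\tfrac{a'}2(y_1^2-t^2)+\beta y_2-1\le0,\qquad |y_2|\le\rho_0+1 .
\]
The Lipschitz constant of $J_h$ is $\sqrt{a^2+a'^2}=L$, and $(0,-\rho_0)$ is strictly feasible.
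The sublevel sets of $F$ are compact, so $D$ and $\sigma$ are finite.
At $y^0=(t,0)$, the residual is $(\rho_0,0,0)$ and the rows of $J=J_g(y^0)$ are $(at,1)$, $(a't,\beta)$, and $(0,1)$. For $d=(-2t,0)$,
\[
(J^\top J+\lambda I)d=-\big(2t(L^2t^2+\lambda),\ 2t^2(a+a'\beta)\big)=-\rho_0\,(at,1)=-J^\top r(y^0).
\]
Hence $y^1=(-t,0)$. The constraints are even in $y_1$, so $y^2=y^0$.
\end{proof}

\subsection{Analytical Properties of the Step}\label{app:step}

Fix an iteration with $s^k>0$ and $V_k>0$.
For $y^\ast\in\cC$, \eqref{eq:taylor} gives $\hat c_k(y^\ast)\le0$. Equivalently, $b\le Bq^\ast$ with $q^\ast:=\sqrt{\lambda_k}(v^k-y^\ast)$.
For $w>0$ it follows that
\[
G(\alpha,w)-\alpha\langle b,w\rangle\ge\Phi(w)+\tfrac12\|\alpha B^\top w\|^2-\langle q^\ast,\alpha B^\top w\rangle\ge\Phi(w)-\tfrac12\|q^\ast\|^2 .
\]
So the left side has compact sublevel sets in the open positive orthant.
Its gradient in $w$ is $p(\alpha,w)-1/w$ and its Hessian is positive definite.
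It therefore has a unique minimizer $w^\star(\alpha)$, which satisfies $p(\alpha,w^\star)=1/w^\star$ and is smooth in $\alpha$ by the implicit function theorem.
We call $(\alpha,w)$ \emph{centered} if $w>0$ and $\|\one-Wp(\alpha,w)\|\le1/100$.

\begin{lemma}[Newton step]\label{lem:newton}
Let $w>0$ and $w^\star=w^\star(\alpha)$.
\begin{enumerate}
\item[(a)] If $\|\log w-\log w^\star\|\le0.08$, the solution $\xi$ in Algorithm~\ref{alg:step} has $\|\xi\|\le1/10$.
\item[(b)] If $\|\xi\|\le1/10$, then $w^+:=w+W\xi$ satisfies $w_i^+p_i(\alpha,w^+)=1-\xi_i^2$, so $(\alpha,w^+)$ is centered.
\item[(c)] If $(\alpha,w)$ is centered, then $\|\log w-\log w^\star\|\le0.02$ and $G(\alpha,w^\star)\le2G(\alpha,w)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w^\star=w+W\zeta$ and $M:=\alpha^2WBB^\top W\succeq0$.
Since $Wp(\alpha,w)+M\zeta=Wp(\alpha,w^\star)=1/(1+\zeta)$,
\begin{equation}\label{eq:zeta}
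\one-Wp(\alpha,w)=M\zeta+\frac{\zeta}{1+\zeta}.
\end{equation}

(a) The exponential series gives $\|\zeta\|\le e^{0.08}-1<1/11$.
By \eqref{eq:zeta}, $\xi=\zeta-(I+M)^{-1}\frac{\zeta^2}{1+\zeta}$. Hence $\|\xi\|\le\|\zeta\|/(1-\|\zeta\|)\le1/10$.

(b) We have $Wp(\alpha,w^+)=Wp(\alpha,w)+M\xi=\one-\xi$. Multiply by $\one+\xi$.

(c) The inner product of \eqref{eq:zeta} with $\zeta$ gives
\[
\zeta^\top M\zeta+\frac{\|\zeta\|^2}{1+\|\zeta\|}\le\frac{\|\zeta\|}{100}.
\]
So $\|\zeta\|\le1/99$, $\zeta^\top M\zeta\le1/9900$, and $\|\log(1+\zeta)\|\le1/98$.
For the quadratic part of $G$, we use $\frac12\|\alpha B^\top w^\star\|^2\le\|\alpha B^\top w\|^2+\zeta^\top M\zeta$.
For the other part, the identity $\varphi(w_i^\star)=\varphi(w_i)+\varphi(1+\zeta_i)+(w_i-1)\zeta_i$ and the bounds \eqref{eq:phi} and \eqref{eq:Phi} give
\[
\Phi(w^\star)\le\Phi(w)+\|\zeta\|^2+\tfrac1{99}\big(2\Phi(w)+1\big)\le2\Phi(w)+\tfrac12 .
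\]
Adding the two estimates proves the claim.
\end{proof}

\begin{lemma}[Speed of the path]\label{lem:path}
The function $\Gamma(t):=G(e^t,w^\star(e^t))$ satisfies
\[
\Big\|\frac{d}{dt}\log w^\star(e^t)\Big\|^2\le\Gamma'(t)\le2\big(\Gamma(t)+2\big)^2 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=e^t$, $w=w^\star(\alpha)$, and $q=\alpha B^\top w$, so that $1/w-\one=\alpha(Bq-b)$. Differentiation in $t$ gives
\[
-\dot w/w^2=(1/w-\one)+\alpha B\dot q,\qquad \alpha B^\top\dot w=\dot q-q .
\]
Take the inner product of the first identity with $\dot w$ and substitute the second:
\[
\|\dot w/w\|^2+\|\dot q\|^2=\langle w-\one,\dot w/w\rangle+\langle q,\dot q\rangle=\Gamma'(t).
\]
This proves the lower bound. Cauchy--Schwarz on the middle expression gives $\Gamma'\le\|w-\one\|^2+\|q\|^2$.
By \eqref{eq:Phi}, this is at most $2\Phi(w)^2+8\Phi(w)+\|q\|^2\le2\Gamma^2+8\Gamma$.
\end{proof}

\begin{proposition}[Cost of a step]\label{prop:step}
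Algorithm~\ref{alg:step} terminates. Let $(\alpha,w)$ be its output, $\xi$ the solution of its last linear system, $G:=G(\alpha,w)$, and $T:=\log(\bar\alpha/\underline\alpha)$. Then:
\begin{enumerate}
\item[(a)] $0<\alpha\le\bar\alpha$, and $\alpha<\bar\alpha$ implies $G\ge m$.
\item[(b)] Either one linear solve is used, or $G\ge1/2000$ and $O\big(\sqrt{T\min\{G,m\}}\big)$ solves are used.
\item[(c)] $w>0$, $w_ip_i(\alpha,w)=1-\xi_i^2$, $\|\xi\|\le1/10$, and $\|\xi\|^4\le G/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\underline\alpha\le1/100$ and $\bar\alpha\ge1$, so $T>1$.
Identify the call $\textsc{Advance}(\alpha',\alpha)$ with the interval $[t,t+\theta]=[\log\alpha',\log\alpha]$, and say that it \emph{fails} if its own solve has $\|\xi\|>1/10$.

\textbf{Termination.}
At the start of every call, $(\alpha',w)$ is centered and $G(\alpha',w)<m$.
For the initial pair this follows from the choice of $\underline\alpha$, because
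\[
\|\underline\alpha b-\underline\alpha^2BB^\top\one\|\le\tfrac1{100},\qquad
G(\underline\alpha,\one)\le\tfrac12\underline\alpha^2\sqrt m\,\|BB^\top\one\|<m .
\]
Any other starting pair was produced by the latest successful call, so the claim follows from Lemma~\ref{lem:newton}(b) and the exit test.
Lemma~\ref{lem:newton}(c) then gives $\Gamma(t)\le2m+1$ at the left endpoint of every call.

If a call fails, parts (a) and (c) of Lemma~\ref{lem:newton} give $\|\log w^\star(e^{t+\theta})-\log w^\star(e^t)\|>0.06$.
By Lemma~\ref{lem:path} and Cauchy--Schwarz,
\begin{equation}\label{eq:fail}
\theta\,\big(\Gamma(t+\theta)-\Gamma(t)\big)>0.06^2>\tfrac1{300}.
\end{equation}
The upper bound in Lemma~\ref{lem:path} gives $\frac1{\Gamma(t+\theta)+2}\ge\frac1{\Gamma(t)+2}-2\theta\ge\frac1{5m}-2\theta$.
If $\theta\le1/(3000m)$, then $\Gamma(t+\theta)\le10m$ and \eqref{eq:fail} is impossible.
So the recursion has depth $O(\log(2mT))$, and it exits at the latest when it reaches $\bar\alpha$. Part~(a) follows from the exit test.

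\textbf{Lower bound on the gain.}
Suppose the first call fails and $G<1/2000$. Then $\alpha=\bar\alpha$.
Lemma~\ref{lem:newton}(a) gives $\|\log w^\star(\bar\alpha)\|>0.08$, so $\|\log w\|>0.06$ by Lemma~\ref{lem:newton}(c).
On the other hand, \eqref{eq:phi} gives $\|\sqrt w-\one\|\le\sqrt G<0.023$, so $\|\log w\|\le2.1\|\sqrt w-\one\|<0.05$.
This contradiction shows that $G\ge1/2000$ whenever more than one solve is used.

\textbf{Number of solves.}
Assume the first call fails. Let $t^\circ:=\log\bar\alpha$ if $G<m$, and otherwise let $t^\circ$ be the left endpoint of the last call.
In both cases Lemma~\ref{lem:newton}(c) gives
\[
\Gamma(t^\circ)\le\Gamma^\circ:=2\min\{G,m\}+1=O(\min\{G,m\}).
\]
Calls at depth $j$ have length $\theta=2^{-j}T$ and disjoint interiors, and $\Gamma$ is nonnegative and nondecreasing.
By \eqref{eq:fail}, at most $\min\{T/\theta,\ 300\,\theta\,\Gamma^\circ\}$ failed calls at this depth lie in $[\log\underline\alpha,t^\circ]$.
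Splitting the sum over $j$ at $\theta=\sqrt{T/(300\Gamma^\circ)}$ leaves two geometric series, with total at most $4\sqrt{300\,T\,\Gamma^\circ}$.

Every other failed call has $t\le t^\circ<t+\theta$. Such calls exist only when $G\ge m$, and there is at most one per depth.
Their number is therefore $O(\log(2mT))=O(\sqrt{mT})$.
The number of calls is at most one plus twice the number of failures, which proves (b).

\textbf{Accuracy of the output.}
By Lemma~\ref{lem:newton}(b), only the last inequality in (c) remains.
If the first call fails, then $\|\xi\|^4\le10^{-4}\le G/4$.
If it succeeds, then $w=\one+\xi$, and \eqref{eq:phi} gives $G\ge\|\xi\|^2/5\ge20\|\xi\|^4$.
\end{proof}

\subsection{Analytical Properties of the Layer}\label{app:layer}

We disable the stopping test and write $G_k:=G(\alpha_k,w^k)$.
By \eqref{eq:star}, $\rho_0^2/R\le\|\nabla F(y^0)\|\le\|J_c(y^0)\|\rho_0$. Since $\rho_0>\eps$, the value $V_0$ is well defined and
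\begin{equation}\label{eq:V0}
\frac{R^2}{2\kappa^2}\le V_0\le\frac{R^2}{2}.
\end{equation}
The next lemma shows by induction that every iteration is well defined.

\begin{lemma}[Increase of the potential]\label{lem:potential}
If $s^k>0$ and $V_k>0$, then $s^{k+1}\ge\eta_{k+1}\one$, $V_{k+1}>0$, and
\[
\Psi_{k+1}-\Psi_k\ge\tfrac18\min\{G_k,m\}.
\]
\end{lemma}

\begin{proof}
Drop the index $k$ from $\alpha,w,G$. Put $q:=\alpha B^\top w$, $p:=p(\alpha,w)$, and $\pi_i:=w_ip_i=1-\xi_i^2$. Then $p>0$.
The definitions in Algorithm~\ref{alg:layer} give
\[
s^{k+1}=S_kp+\eta_{k+1}\one,\qquad \lambda_k\|\delta^k\|^2=\|q\|^2,\qquad \lambda_k\langle\mu^k,\hat c_k(v^{k+1})\rangle=\langle w,\one-p\rangle .
\]
Define
\[
X:=\tfrac14\|q\|^2+\sum_i(w_i-\pi_i)\ge-m,\qquad Y:=\sum_i\log p_i .
\]
Then $V_{k+1}=V_k\big(1+\frac{X}{100m}\big)>0$ and
\begin{equation}\label{eq:dPsi}
\Psi_{k+1}-\Psi_k\ge100m\log\Big(1+\frac X{100m}\Big)+Y .
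\end{equation}
From $\log p_i=\log\pi_i-\log w_i$, the bounds \eqref{eq:phi} and \eqref{eq:Phi}, and Proposition~\ref{prop:step}(c), we obtain
\begin{align}
X+Y&=\tfrac14\|q\|^2+\Phi(w)-\Phi(\pi)\ge\tfrac12G-\|\xi\|^4\ge\tfrac14G,\label{eq:XY}\\
|X|&\le\tfrac14\|q\|^2+\|w-\one\|_1+\|\xi\|^2\le G+\tfrac52\sqrt{mG}.\label{eq:X}
\end{align}

Suppose $X\le\frac72m$. Then $|X|\le\frac72\sqrt{mG}$: this follows from \eqref{eq:X} if $G\le m$, and from $|X|\le\frac72m$ if $G>m$.
Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$ in \eqref{eq:dPsi}, and then \eqref{eq:XY}, we get
\[
\Psi_{k+1}-\Psi_k\ge X+Y-\frac{X^2}{100m}\ge\Big(\frac14-\frac{49}{400}\Big)G\ge\frac G8 .
\]

Suppose $X>\frac72m$. Since $\sum_iw_i\le m+X$ and $\log\pi_i\ge-2\xi_i^2$, concavity of the logarithm gives $Y\ge-0.02-m\log(1+X/m)$.
The function $x\mapsto100\log(1+x/100)-\log(1+x)$ is increasing on $[0,\infty)$ and exceeds $1.9$ at $x=\frac72$.
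So \eqref{eq:dPsi} gives $\Psi_{k+1}-\Psi_k\ge1.9m-0.02\ge m$.
\end{proof}

\begin{lemma}[Distance to feasible points]\label{lem:distance}
For every $y^\ast\in\cC$ and $k\ge0$,
\[
\tfrac12\|v^k-y^\ast\|^2+V_k+\tfrac14\sum_{j<k}\|\delta^j\|^2\le\|y^0-y^\ast\|^2 .
\]
In particular, $V_k\le R^2$ and $\sum_j\|\delta^j\|^2\le4R^2$.
\end{lemma}

\begin{proof}
Since $\mu^k\ge0$ and $\hat c_k(y^\ast)\le0$,
\[
\langle\delta^k,v^{k+1}-y^\ast\rangle=-\langle\mu^k,\hat c_k(v^{k+1})-\hat c_k(y^\ast)\rangle\le-\langle\mu^k,\hat c_k(v^{k+1})\rangle=V_k-V_{k+1}+\tfrac14\|\delta^k\|^2 .
\]
The left side equals $\frac12\|v^{k+1}-y^\ast\|^2-\frac12\|v^k-y^\ast\|^2+\frac12\|\delta^k\|^2$.
Sum over the iterations and use \eqref{eq:V0}. For the last claim, take $y^\ast$ to be the projection of $y^0$ onto $\cC$.
\end{proof}

\begin{lemma}[Upper bound on the violation]\label{lem:violation}
For every $k\ge0$, there is a vector $E^k\ge0$ with $\|E^k\|\le\eps+2LR^2$ and
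\[
\tau_k\,c(y^k)+s^k\le E^k .
\]
\end{lemma}

\begin{proof}
By construction $\tau_k+\bar\alpha_k=\bar\alpha_k^2$. Define
\[
\tilde y^k:=\frac{\tau_ky^k+\bar\alpha_kv^{k+1}}{\bar\alpha_k^2}=\bar y^k+\frac{\delta^k}{\bar\alpha_k},\qquad
e^k:=\bar\alpha_k^2\big(c(\tilde y^k)-\hat c_k(\tilde y^k)\big).
\]
By \eqref{eq:taylor}, $e^k\ge0$ and $\|e^k\|\le\frac L2\|\delta^k\|^2$. As $\hat c_k$ is affine and $\hat c_k\le c$,
\[
\bar\alpha_k^2\,c(\tilde y^k)\le\tau_k\,c(y^k)+\bar\alpha_k\hat c_k(v^{k+1})+e^k .
\]
With $\beta:=\alpha_k/\bar\alpha_k\in(0,1]$, we have $\tau_{k+1}=(1-\beta)\tau_k+\beta\bar\alpha_k^2$ and $\tau_{k+1}y^{k+1}=(1-\beta)\tau_ky^k+\beta\bar\alpha_k^2\tilde y^k$.
Convexity of $c$ then gives
\[
\tau_{k+1}\,c(y^{k+1})\le\tau_k\,c(y^k)+\alpha_k\hat c_k(v^{k+1})+e^k .
\]
Adding the update of $s^k$ cancels the middle term on the right.
The inequality of the lemma follows with $E^k:=\sum_{j\le k}\eta_j\one+\sum_{j<k}e^j$.
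The norm bound follows from $\sqrt m\sum_{j\ge0}\eta_j=\eps$ and Lemma~\ref{lem:distance}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The points $y^k$ and $\bar y^k$ are convex combinations of $v^0,\dots,v^k$, so Lemma~\ref{lem:distance} proves (c).
It also shows that all $v^j,y^j,\bar y^j$ lie within $\sqrt2R$ of the projection of $y^0$, hence within $3R$ of each other.
Fix $k\ge1$ and put $\Lambda:=\log(\kappa k)\ge1$.

\textbf{Polynomial bounds.}
From $\tau_{j+1}\le\bar\alpha_j^2$ and $\bar\alpha_j\le1+\sqrt{\tau_j}$, we get $\bar\alpha_j\le j+1$ and $\tau_k\le k^2$.
Within distance $3R$ of $y^0$, we have
\begin{equation}\label{eq:crude}
\|c(y)\|\le5\kappa\eps,\qquad\|J_c(y)\|\le3\kappa\eps/R .
\end{equation}
For $j<k$, this gives $\|\hat c_j(v^j)\|\le14\kappa\eps$. Also $\|S_j^{-1}\|\le1/\eta_j\le2\sqrt m\,k^2/\eps$ and $\lambda_j^{-1/2}\le R$.
Since $m\le\kappa$, the norms of $b$ and $B$ at iteration $j$ are bounded by a fixed polynomial in $\kappa k$.
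Hence $T=O(\Lambda)$ in each of the first $k$ calls of \textsc{Step}.

\textbf{Total gain.}
Lemma~\ref{lem:violation} and \eqref{eq:crude} give $s_i^k\le7k^2\kappa\eps=14\sqrt m\,k^2\kappa\,s_i^0$.
Lemma~\ref{lem:distance} and \eqref{eq:V0} give $V_k\le2\kappa^2V_0$. By Lemma~\ref{lem:potential},
\begin{equation}\label{eq:budget}
\sum_{j<k}\min\{G_j,m\}\le8(\Psi_k-\Psi_0)\le C_0\,m\Lambda
\end{equation}
for an absolute constant $C_0$.

\textbf{Rate.}
By Proposition~\ref{prop:step}(a) and \eqref{eq:budget}, all but at most $C_0\Lambda$ of the first $k$ iterations take $\alpha_j=\bar\alpha_j$.
Each such iteration has $\sqrt{\tau_{j+1}}=\bar\alpha_j\ge\sqrt{\tau_j}+\frac12$, and $\tau_j$ never decreases.
So $\sqrt{\tau_k}\ge(k-C_0\Lambda)/2$. Since $s^k>0$, Lemma~\ref{lem:violation} gives
\begin{equation}\label{eq:rate}
\rho(y^k)\le\frac{\|E^k\|}{\tau_k}\le\frac{4(\eps+2LR^2)}{(k-C_0\Lambda)^2}\qquad\text{if }k>C_0\Lambda .
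\end{equation}

\textbf{Linear solves.}
Let $\mathcal H$ be the set of iterations $j<k$ that use more than one solve.
Proposition~\ref{prop:step}(b) and \eqref{eq:budget} give $|\mathcal H|\le\min\{k,\,2000\,C_0m\Lambda\}$.
By Cauchy--Schwarz and \eqref{eq:budget}, the first $k$ iterations use at most
\begin{equation}\label{eq:solves}
k+O\Big(\sum_{j\in\mathcal H}\sqrt{\Lambda\min\{G_j,m\}}\Big)
\le k+O\Big(\Lambda\sqrt{m\min\{k,\,m\Lambda\}}\Big)
\end{equation}
solves. Inequalities \eqref{eq:rate} and \eqref{eq:solves} prove (a).

\textbf{Stopping time.}
If $\rho(y^k)>\eps$, then \eqref{eq:rate} forces $k<2+\sqrt8\,N+C_0\log(\kappa k)$.
As $N\le\sqrt\kappa$, this implies $k=O(\kappa)$ and thus $\log(\kappa k)=O(\log\kappa)$.
The layer therefore stops after at most $\sqrt8\,N+O(\log\kappa)$ iterations. Substituting this bound into \eqref{eq:solves} proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

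\begin{proof}
Let $\beta:=R/\sqrt{k+1}$ and define, on $\R^{k+1}$,
\[
f(x):=\frac L8\Big[(x_1-\beta)^2+\sum_{i=1}^{k}(x_{i+1}-x_i)^2\Big].
\]
This function is convex, has an $L$-Lipschitz gradient, and vanishes only at $\beta\one$.
Set $h(y):=f(U^\top y)$, where $U$ has $k+1$ orthonormal columns. Then $\dist(0,\cC)=R$.

Regard the output of the method as query number $k+1$.
After query $i$, choose column $i$ of $U$ orthogonal to the earlier columns and to the first $i$ queries. This is possible because $n\ge2k+2$.
At query $i$, the coordinates $i,\dots,k+1$ of $U^\top y$ then vanish.
So $h$ and $\nabla h$ at that query depend only on the first $i$ columns, and all answers are consistent with the final $U$.
At the output $x_{k+1}=0$, so the $k+1$ differences in $f$ sum to $-\beta$.
Cauchy--Schwarz gives $h(y)\ge L\beta^2/(8(k+1))=LR^2/(8(k+1)^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:holder}}

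\begin{proof}
The Lipschitz constant entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:crude} and the bound on $\|E^k\|$.
The remainder in \eqref{eq:taylor} now has norm at most $L\|y'-y\|^{1+\nu}$, so \eqref{eq:crude} holds with $9$ in place of $5$.
H\"older's inequality, $\bar\alpha_j\le k$, and Lemma~\ref{lem:distance} give
\[
\|E^k\|\le\eps+L\sum_{j<k}\bar\alpha_j^{1-\nu}\|\delta^j\|^{1+\nu}\le\eps+L\,k^{3(1-\nu)/2}(2R)^{1+\nu}.
\]
Thus $\|E^k\|/\eps$ is still polynomial in $\kappa k$, and \eqref{eq:budget} and \eqref{eq:solves} remain valid with larger absolute constants.
For $k\ge2C_0\log(\kappa k)$, we have $\tau_k\ge k^2/16$ and hence
\[
\rho(y^k)\le\frac{16\eps}{k^2}+\frac{64\,LR^{1+\nu}}{k^{(1+3\nu)/2}} .
\]
So the layer stops after $O(N+\log\kappa)$ iterations.
Since $N\le\kappa^2$, we again have $\Lambda=O(\log\kappa)$, and \eqref{eq:solves} bounds the number of solves.
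Part~(c) did not use $L$.
\end{proof}

\end{document}
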